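# Rigidity and Redundancy in Visual Localisation and Mapping with Equivariant Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VSLAM group makes each landmark bearing an equivariant output. It does so by moving the landmarks independently, which ignores the rigidity of the scene, and it spends four parameters on each three-dimensional point. This paper asks whether another symmetry with separately equivariant bearings can avoid these two costs. For the first, we consider any state space on which the camera can rotate and which contains the views of a fixed scene from an open set of poses. We show that a transitive symmetry, even a local or infinite-dimensional one, permits no constraint on the image near a generic view, except that coplanar landmarks share a homography. Hence no constraint survives if no three landmarks are collinear and no five are coplanar, and pose estimation from four or more known landmarks, not all collinear, has no such symmetry. The second cost can be removed. When the number of landmarks is a multiple of three, Möbius transformations of triples give a free action on a domain that excludes only configurations where one landmark hides another. We give a constant-gain observer on this group whose map error converges almost globally, given noise-free velocity, bearing, optical flow and inverse depth measurements.

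## 1 Introduction

The design of an equivariant observer begins with the choice of a symmetry, and compatibility of this symmetry with the sensor is valuable. It provides a globally defined output error [11] and reduces the linearisation error of the equivariant filter [20]. Recent experiments by Scheiber *et al.* [15] suggest that it should take priority over compatibility with the kinematics when measurement noise dominates. Compatible symmetries have so far been found one example at a time. The survey [8] notes that such a choice is not always possible.

Two constructions are in common use for cameras. Hamel *et al.* [5] use the homography group, which moves all features together but needs a planar scene. Van Goor *et al.* [16] introduced the group $\mathbf{VSLAM}_n(3)=\mathbf{SE}(3)\times(\mathbf{SO}(3)\times\mathbf{MR})^n$ for Visual Simultaneous Localisation and Mapping (VSLAM), where the earlier SLAM symmetry [1] does not make bearings equivariant. They used its output equivariance in [17] to obtain a constant-gain observer with autonomous error, and the construction underlies [18, 21]. This group applies to any scene, but it gives each landmark its own rotation and, as [17] points out, its action is not free. We know of no earlier work that decides whether either feature is necessary.

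In this paper we settle both questions for symmetries that act on each bearing separately.

- Theorem 4.4 describes, away from parallel bearings, every constraint on the image that a transitive symmetry can preserve when the camera is able to rotate. The symmetry may be local, may be infinite-dimensional, and may act differently on different features.
- Theorem 5.1 shows that only planar homographies remain once the state space contains an open set of views of a scene. It gives, for every scene, the exact least dimension of the set of images that a symmetric state space must admit. Corollary 5.2 determines which localisation problems have a symmetry. Proposition 5.4 shows that, with four or more unknown landmarks, the kinematics are never equivariant with velocity space $\mathfrak{se}(3)$.
- Theorem 6.1 concerns connected Lie groups that act separately and transitively on each bearing sphere, and separately on each inverse depth. Transitivity on all robot-centred maps needs dimension $4n$, which the VSLAM group attains. Transitivity on a dense open set needs exactly $3n+(n \bmod 3)$. Theorem 7.1 gives an observer for the resulting free action when $3\mid n$.

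For a single sphere, the finite-dimensional symmetries are classical [4, 7, 13]; see [6] for general groups of homeomorphisms. Our main step is to show that any constraint between different features forces finite dimension. It uses an elimination modelled on Abel's method in web geometry [14]. Burns *et al.* [2] proved that no non-trivial function of a point image is view-invariant for all scenes. Our setting differs because the scene may be fixed and known. Its views then satisfy at least $2n-6$ constraints, and the question is which of them a symmetry can keep.

## 2 Notation

We follow the notation of [17]. A pose $P\in\mathbf{SE}(3)$ has attitude $R_P$ and position $x_P$. A velocity $U\in\mathfrak{se}(3)$ has angular part $\Omega_U$ and linear part $V_U$. The multiplicative group of positive reals is $\mathbf{MR}$, and $\Pi_y=I_3-yy^\top$ for $y\in \mathrm S^2$.

For $b\in\mathbb R^3$ let $J_b(y)=b\times y$, and write $\operatorname{ad}_bW=[J_b,W]$. Define three Lie algebras of vector fields on $\mathrm S^2$:

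$$
\mathfrak r=\{J_b\},\qquad 
\mathfrak m=\{J_b+\Pi_yc \mid c\in\mathbb R^3\},\qquad 
\mathfrak p=\{J_b+\Pi_yCy \mid C=C^\top,\ \operatorname{tr}C=0\}.
$$

They are simple, of dimensions 3, 6 and 8. They generate the rotations, the Möbius group $\mathbf{PSL}(2,\mathbb C)$, and the homographies $y\mapsto Hy/|Hy|$ with $H\in\mathbf{SL}(3)$. The Möbius group acts freely and transitively on ordered triples of distinct points. Four bearings, no three of them linearly dependent, have an open orbit under homographies [3].

For $\epsilon=\pm1$, let $Z^\epsilon$ be the field obtained from $Z$ by multiplying its second term, if any, by $\epsilon$. The *twist* $Z\mapsto Z^{-}$ is an involutive automorphism. A twisted Möbius map acts by $y\mapsto -M\cdot(-y)$, and a twisted homography acts through $H^{-\top}$.

## 3 Problem formulation

The reduced total space $\mathcal T_n^\circ(3)$ consists of a pose $P$ and landmarks $p_1,\dots,p_n\neq x_P$. Put

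$$
q_i=R_P^\top(p_i-x_P),\qquad y_i=q_i/|q_i|,\qquad z_i=1/|q_i| .
$$

The coordinates $(P,y_i,z_i)$ identify $\mathcal T_n^\circ(3)$ with $\mathbf{SE}(3)\times\mathcal N_n(3)$, where $\mathcal N_n(3)=(\mathrm S^2\times\mathbb R^+)^n$ is the space of robot-centred maps. For static landmarks, the kinematic vector field $f_U$ is

$$
\dot P=PU,\qquad \dot y_i=\phi_i:=-\Omega_U\times y_i-z_i\Pi_{y_i}V_U,\qquad \dot z_i=z_i^2\,y_i^\top V_U. \tag{1}
$$

A designer may shrink this state space to encode knowledge of the map, or enlarge it with auxiliary states. The following definition allows both.

**Definition 3.1.** A *model* is a connected manifold $\mathcal S$ with a smooth map $\mathbf y=(y_1,\dots,y_n):\mathcal S\to(\mathrm S^2)^n$ such that, for each $b\in\mathbb R^3$, some smooth vector field on $\mathcal S$ projects to $J_b$ under every $y_i$. A smooth vector field $W$ on $\mathcal S$ is *compatible* if it projects under each $y_i$ to a vector field $W_i$ on $y_i(\mathcal S)$. The model is *symmetric* if compatible fields span every tangent space.

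The first condition says that the camera can turn on the spot. It makes each $y_i$ a submersion, so $y_i(\mathcal S)$ is open and connected. The compatible fields form a Lie algebra, possibly of infinite dimension. A connected open subset of a symmetric model is again a symmetric model, so a limited field of view is covered.

If a Lie group acts transitively on a model and each $y_i$ is equivariant, as in [11, 17], then its generators are compatible and the model is symmetric. It matters that each bearing is equivariant separately. An injective stacked output is equivariant for every action on the state.

In a symmetric model, any two states are joined by a finite composition of flows of compatible fields. Each flow induces a local diffeomorphism of each sphere. The rank of any subfamily of the maps $y_i$ is therefore constant on $\mathcal S$.

We call an index $i$ *unconstrained* if the image of $\mathrm d\mathbf y$ contains the whole summand $T_{y_i}\mathrm S^2$, and *constrained* otherwise. An index is unconstrained exactly when omitting it lowers the rank by two, so the property does not depend on the state. The model imposes $2n-\operatorname{rank}\mathbf y$ independent constraints on the image.

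We will use the following standard facts about optical flow.

**Lemma 3.2.** *For three non-collinear landmarks, the map $U\mapsto(\phi_i)$ is injective on a dense open set of poses. For three or more distinct landmarks on a line that misses $x_P$, it has rank five.*

*Proof.* Zero flow means $\dot q_i=t_iq_i$, and rigidity gives $(q_i-q_j)^\top(t_iq_i-t_jq_j)=0$. If $x_P$ is the circumcentre of three landmarks, this reads $t_i+t_j=0$ for all pairs. Hence all $t_i$ vanish and $U=0$. Density follows by analyticity. For collinear landmarks, differentiating the affine relation between any three $q_i$ shows that the $t_i$ are equal, and hence zero. Only rotation about the line remains. ∎

## 4 Symmetry of the bearing outputs

We first show that a constrained bearing has only finitely many infinitesimal symmetries. A vector field has *order at least $k$* at a point if its Taylor series there has no terms of degree below $k$.

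**Lemma 4.1.** *Let $\eta_1,\dots,\eta_n\in \mathrm S^2$, with $n\ge2$ and $\eta_j\ne\pm\eta_n$ for $j<n$. Let $\mathfrak g$ be a vector space of tuples $(W_1,\dots,W_n)$, where $W_j$ is a smooth vector field near $\eta_j$, that is closed under the simultaneous action of each $\operatorname{ad}_b$. Suppose that there are covectors $\alpha_j$, with $\alpha_n\neq0$, such that*

$$
\sum_j\alpha_j\big(W_j(\eta_j)\big)=0\quad\text{on }\mathfrak g. \tag{2}
$$

*Then the Taylor series at $\eta_n$ of the fields $W_n$ form a finite-dimensional space.*

*Proof.* Use normal coordinates at each point. The operator $\operatorname{ad}_b$ lowers the order at $\eta$ by at most one, and acts on the leading term as the directional derivative $\partial_{b\times\eta}$. The field $J_\eta$ generates rotation of the coordinate plane at $\eta$. On homogeneous fields of degree $d$, the operator $\operatorname{ad}_\eta$ is therefore diagonalisable with eigenvalues $\mathrm im$, where $m\in\mathbb Z$ and $|m|\le d+1$. Put

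$$
\pi_k(t)=\prod_{m=0}^{k}(t^2+m^2).
$$

Then $\pi_k(\operatorname{ad}_\eta)$ sends every field to one of order at least $k$ at $\eta$.

Choose integers $k_j>\sum_{l<j}\deg\pi_{k_l}$ and define

$$
D=\pi_{k_1}(\operatorname{ad}_{\eta_1})\cdots\pi_{k_{n-1}}(\operatorname{ad}_{\eta_{n-1}}).
$$

The $j$th factor produces order at least $k_j$ at $\eta_j$, and the factors to its left lower the order by less than $k_j$. Thus $(DW_j)(\eta_j)=0$ for $j<n$. Since $D$ preserves $\mathfrak g$, equation (2) gives

$$
\alpha_n\big((DW_n)(\eta_n)\big)=0\quad\text{on }\mathfrak g. \tag{3}
$$

Let $K=\sum_j\deg\pi_{k_j}$ and $\sigma=\prod_{j<n}(\partial_{\eta_j\times\eta_n})^{\deg\pi_{k_j}}$. The operator $\sigma$ is a product of $K$ derivatives along non-zero real vectors.

Let $\Gamma_d$ be the space of degree $d$ Taylor terms of those $W_n$ that have order at least $d$ at $\eta_n$. Closure under the operators $\operatorname{ad}_b$ shows that $\partial_v\Gamma_d\subset\Gamma_{d-1}$ for every $v$, and that $\Gamma_d$ is invariant under rotations of the plane. By (3), $\alpha_n(\sigma Z)=0$ for $Z\in\Gamma_K$. Applying this to all derivatives of order $d-K$ gives the same identity for $Z\in\Gamma_d$ with $d\ge K$. Rotating by any angle $\theta$ gives

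$$
\alpha^\theta(\sigma^\theta Z)=0,
$$

where $\alpha^\theta$ and $\sigma^\theta$ are the rotated copies of $\alpha_n$ and $\sigma$.

Choose four angles for which the covectors $\alpha^{\theta}$ are pairwise independent and no two of the operators $\sigma^{\theta}$ share a linear factor. This excludes only finitely many differences of angles. Then both $\sigma^{\theta_1}\sigma^{\theta_2}$ and $\sigma^{\theta_3}\sigma^{\theta_4}$ annihilate $Z$. These are coprime binary forms of degree $2K$ in the two partial derivatives. Their Sylvester matrix is invertible, so they generate every form of degree at least $4K-1$. Hence $\Gamma_d=0$ for $d\ge4K$, and the Taylor series of $W_n$ is determined by its terms of degree below $4K$. ∎

The next lemma is a special case of Lie's classification [4, 7]. We include a proof because we need the algebras in fixed coordinates.

**Lemma 4.2.** *A finite-dimensional Lie algebra $\mathfrak h$ of formal vector fields at $\eta\in \mathrm S^2$ that contains $\mathfrak r$ is equal to $\mathfrak r$, $\mathfrak m$ or $\mathfrak p$.*

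*Proof.* It suffices to identify the complexification $\mathfrak h_{\mathbb C}$. Let $s$ be a complex stereographic coordinate with $s(\eta)=1$, and let $t=-1/\bar s$ be the coordinate of the antipode. Complex formal functions at $\eta$ are power series in $s-1$ and $t+1$. Rotations commute with the antipodal map, so $\mathfrak r_{\mathbb C}\cong\mathfrak{sl}(2,\mathbb C)$ is spanned by

$$
L_j=s^j\partial_s+t^j\partial_t,\qquad j=0,1,2 .
$$

Decompose $\mathfrak h_{\mathbb C}$ into irreducible $\mathfrak r_{\mathbb C}$-modules, and consider one of dimension $2l+1$. Brackets with rotations lower the order, so the module contains a field that is non-zero at $\eta$. Hence $\operatorname{ad}_\eta$ has an eigenvalue $\pm\mathrm i$ on it, and $l$ is a positive integer. The module is generated by a field $v$ with $[L_0,v]=0$ and $[L_1,v]=-lv$. With $k=l-1$, the solutions of these equations are

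$$
v=(s-t)^{-k}(\mu\partial_s+\nu\partial_t),\qquad \mu,\nu\in\mathbb C .
$$

Direct computation gives $[L_2,v]=-k(s+t)v-2(s-t)^{-k}(\mu s\partial_s+\nu t\partial_t)$, and then

$$
[v,[L_2,v]]=-(s-t)^{-2k}\Big(\mu\big((k+2)\mu+3k\nu\big)\partial_s+\nu\big((k+2)\nu+3k\mu\big)\partial_t\Big). \tag{4}
$$

Let $k$ be the largest value that occurs. If $k=0$, then $\mathfrak h_{\mathbb C}$ lies in the six-dimensional module $\mathfrak m_{\mathbb C}$ generated by $\partial_s$ and $\partial_t$. Thus $\mathfrak h$ is $\mathfrak r$ or $\mathfrak m$.

If $k\ge1$, then (4) must vanish, since otherwise it is an eigenvector of $[L_1,\cdot\,]$ with eigenvalue $-(2k+1)<-(k+1)$. This forces $\mu\nu\ne0$ and $(k+2)^2=9k^2$, so $k=1$ and $\mu=-\nu$. There is therefore exactly one five-dimensional summand, and it is uniquely determined. The field $[\partial_s,v]$ has eigenvalue $-3$, so $\partial_s\notin\mathfrak h_{\mathbb C}$ and the only three-dimensional summand is $\mathfrak r_{\mathbb C}$. At most one algebra has this form, and $\mathfrak p$ does. ∎

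We also need the standard form of Goursat's lemma for simple algebras.

**Lemma 4.3.** *Let $\mathfrak g$ be a subalgebra of a finite product of finite-dimensional simple Lie algebras that projects onto each factor. Then the indices are partitioned into blocks $B$, and $\mathfrak g=\bigoplus_B\mathfrak s_B$, where the ideal $\mathfrak s_B$ projects isomorphically to the factors in $B$ and trivially to the others.*

*Proof.* The radical of $\mathfrak g$ projects to a solvable ideal of each factor, so it is zero. Each projection of the semisimple algebra $\mathfrak g$ is then an isomorphism on exactly one simple ideal and vanishes on the rest. Group the indices by this ideal. ∎

**Theorem 4.4.** *Let $\mathcal S$ be a symmetric model on which $y_i\neq\pm y_j$ for $i\ne j$. Then the constrained indices are partitioned into blocks $B$, with algebras $\mathfrak s_B\in\{\mathfrak r,\mathfrak m,\mathfrak p\}$ and signs $\epsilon_i$, such that compatible fields induce exactly the following fields on the constrained bearings:*

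$$
W_i=Z_B^{\epsilon_i}\quad(i\in B),\qquad Z_B\in\mathfrak s_B\ \text{arbitrary}. \tag{5}
$$

*The map $\mathbf y$ is a submersion onto an open subset of a product consisting of one sphere for each unconstrained index and one orbit of (5) for each block.*

*Proof.* Let $\mathfrak g$ be the Lie algebra of tuples $(W_i)$ induced by compatible fields, and let $\mathfrak g_i$ be its $i$th projection. The algebra $\mathfrak g$ contains $(J_b,\dots,J_b)$, and its values at $\mathbf y(\xi)$ form the image of $\mathrm d\mathbf y(\xi)$.

Let $i$ be constrained. At every state, some covector annihilates this image but not $T_{y_i}\mathrm S^2$. By Lemmas 4.1 and 4.2, the Taylor series of $\mathfrak g_i$ at each point of $y_i(\mathcal S)$ form one of $\mathfrak r,\mathfrak m,\mathfrak p$.

We pass from series to fields as follows. Let $(e_\nu)$ be a basis of $\mathfrak m+\mathfrak p$. This space is analytic, finite-dimensional and rotation invariant, so for some $k$ its elements are determined by their $k$-jet at any point. For $W_i\in\mathfrak g_i$ we have, in a chart,

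$$
\partial^\beta W_i(\eta)=\sum_\nu c_\nu(\eta)\,\partial^\beta e_\nu(\eta)\quad\text{for every multi-index }\beta .
$$

The coefficients $c_\nu$ are smooth, since they are solved linearly from the $k$-jet. Differentiate the identities with $|\beta|\le k$ and subtract those of the next order. The result is $\sum_\nu \mathrm dc_\nu\,\partial^\beta e_\nu=0$, so the $c_\nu$ are constant on the connected set $y_i(\mathcal S)$. Thus $\mathfrak g_i$ is itself $\mathfrak r$, $\mathfrak m$ or $\mathfrak p$.

Apply Lemma 4.3 to the projection of $\mathfrak g$ onto the constrained indices. Within a block, $W_i\mapsto W_j$ is an automorphism that fixes $\mathfrak r$ pointwise. On $\mathfrak p$, Schur's lemma makes it a scalar on the five-dimensional summand, and preservation of brackets makes the scalar $\pm1$. On $\mathfrak m\cong\mathfrak r\otimes\mathbb C$, Schur's lemma makes it $1\otimes\chi$, where $\chi$ is a real algebra automorphism of $\mathbb C$. In both cases it is the identity or the twist. This proves (5).

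Flows of compatible fields keep each block in one orbit, and they connect $\mathcal S$. The image of $\mathrm d\mathbf y$ contains the unconstrained summands and projects onto the tangent spaces of these orbits. This proves the last claim. ∎

## 5 Symmetry and rigidity of the scene

A *scene* is a tuple $p=(p_1,\dots,p_n)$ of distinct points of $\mathbb R^3$. A model *contains* the scene if there is a continuous map $\iota$, from a non-empty open set of poses into $\mathcal S$, such that $\mathbf y(\iota(P))$ is the image of $p$ seen from $P$. Define

$$
\kappa(p)=\min\,(2n_0+5n_1+8n_2),
$$

where the minimum is over partitions of the landmarks into $n_0$ single points, $n_1$ collinear sets and $n_2$ coplanar sets.

**Theorem 5.1.** *Let $\mathcal S$ be a symmetric model that contains the scene $p$.*

1. *Let $P$ be a pose in the domain of $\iota$ with $x_P$ on no line through two landmarks. On a small connected neighbourhood of $\iota(P)$, every block of Theorem 4.4 is a homography block with equal signs, and its landmarks are coplanar.*
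2. *One has $\operatorname{rank}\mathbf y\ge\kappa(p)$. For every scene, some symmetric model that contains it attains this bound.*

*In particular, if no three landmarks are collinear and no five are coplanar, then $\mathbf y$ is a submersion into $(\mathrm S^2)^n$ and the model imposes no constraint on the image.*

*Proof.* Choose the reference frame so that $R_P=I_3$. Let the camera position $x$ range over a small ball about $x_P$, so that $q_i=p_i-x$. Fix a block $B$. Its bearings stay in one orbit, so every invariant of the block action is constant in $x$. No index of $B$ is unconstrained, and in particular the orbit is not open.

*Rotation blocks.* Here $|B|\ge2$, and $y_i^\top y_j$ is constant for $i,j\in B$. By analyticity it is constant for all $x\ne p_i,p_j$. However, on the line through these landmarks it takes both values $\pm1$.

*Möbius blocks.* The points $u_i=\epsilon_iy_i$ are distinct and move by a common Möbius map, so $|B|\ge4$. For distinct $i,j,k,l\in B$, invariance of the absolute cross-ratio gives

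$$
|u_i-u_l|^2|u_j-u_k|^2=c\,|u_j-u_l|^2|u_i-u_k|^2,\qquad c>0 .
$$

By analyticity this holds at every $x$ that is not a landmark. Let $x\to p_k$ along a ray. The value of $u_k$ can be chosen freely, while the other limits do not depend on the ray. The choices $u_k=u_i$ and $u_k=u_j$ together force $u_i=u_j$ at $x=p_k$.

Hence any three landmarks of $B$ are collinear, and $\epsilon_i=-\epsilon_j$ exactly when $p_k$ lies between $p_i$ and $p_j$. For three landmarks numbered in order along their line, this gives $\epsilon_1=\epsilon_2=\epsilon_3=-\epsilon_1$, a contradiction.

*Homography blocks with both signs.* For indices $i,j$ of opposite sign, put $g_{ij}(x)=q_i^\top q_j$. This is an irreducible quadratic with leading part $|x|^2$, and $g_{ij}=g_{kj}$ only if $i=k$. Vanishing of $g_{ij}$ is an invariant condition, so $g_{ij}$ has no zero in the ball.

Suppose $i\ne k$ have one sign and $j\neq l$ have the other. Then $g_{ij}g_{kl}/(g_{il}g_{kj})$ is an invariant, and its constancy contradicts unique factorisation. After reversing all signs if necessary, we may therefore assume that exactly one index $j$ is negative.

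If the vectors $q_i$, $i\in B\setminus\{j\}$, are independent, extend them to a basis of vectors not orthogonal to $q_j$. The homographies that are positive diagonal in this basis fix the $y_i$ and move $y_j$ in every direction. Then $j$ is unconstrained, a contradiction.

Otherwise, take a minimal dependent subfamily. It is the same for all $x$ in the ball, and its relation $\sum_i\ell_i(x)q_i=0$ is unique up to scale. We may take the $\ell_i$ to be non-zero polynomials of degree at most one. They are constants if the subfamily consists of three collinear landmarks, and $3\times3$ determinants if it has four members. For two members $i\ne k$, the ratio $\ell_ig_{ij}/(\ell_kg_{kj})$ is an invariant. Its constancy again contradicts unique factorisation.

*Homography blocks with equal signs.* We may take all signs positive. Suppose $B$ contains affinely independent landmarks $p_1,\dots,p_4$. Let $\ell_i(x)$ be the barycentric coordinates of $x$, and pass to a smaller ball where none vanishes. Then $\sum_{i\le4}\ell_iq_i=0$, and these four bearings have an open orbit. So $B$ has a fifth landmark $p_5$, with barycentric coordinates $\beta_i$, and

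$$
q_5=\sum_{i\le4}\gamma_i(x)\,\ell_i(x)q_i,\qquad\gamma_i(x)=\beta_i/\ell_i(x).
$$

Fix $x_0$ in the ball. A homography taking the view from $x_0$ to the view from $x$ takes the vectors $\ell_i(x_0)q_i(x_0)$ to a common multiple of the vectors $\ell_i(x)q_i(x)$, because their linear relation is unique. Hence $\gamma(x)$ lies in the span of $\gamma(x_0)$ and $(1,1,1,1)$.

The functions $1/\ell_i$ have distinct polar planes and are linearly independent. The vectors $\gamma(x)$ therefore span the coordinate subspace given by the support of $\beta$. This support has at least two elements, since $p_5$ is not a vertex. Together with $(1,1,1,1)$, that subspace spans at least three dimensions, a contradiction. This proves part 1.

*The bound.* A collinear block has at least three members, and its orbit has dimension five. A non-collinear block cannot have all but one of its landmarks on a line, since homographies fixing the line would move the remaining bearing freely. It therefore contains four landmarks with no three collinear. Viewed from outside its plane, its orbit has dimension eight. Each unconstrained index contributes two. Since the rank is constant, $\operatorname{rank}\mathbf y\ge\kappa(p)$.

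*Attainment.* Take a minimising partition and a plane containing each part. Place the origin outside these planes, and write them as $\nu_B^\top p=1$. Let one copy of $\mathbf{GL}^+(3)$ act linearly on the vectors $q_i$ of each part, and let $\mathcal S$ be the orbit of $p$. This is a symmetric model of rank at most $\kappa(p)$. It contains the scene, because $q_i=R_P^\top(I_3-x_P\nu_B^\top)p_i$ for $i\in B$, and this matrix has positive determinant for small $x_P$. ∎

**Corollary 5.2.** *Consider localisation from the bearings of $n$ distinct known landmarks, with the pose as the state. Some non-empty connected open set of poses is a symmetric model if and only if $n\le3$ or all the landmarks are collinear.*

*Proof.* The rank is at most six. The inequality $\kappa(p)\le6$ requires a partition into at most three single points, or into one collinear set. Conversely, in these cases Lemma 3.2 shows that near a generic pose $\mathbf y$ is a submersion into $(\mathrm S^2)^n$, or into the five-dimensional homography orbit. (For $n\le2$, add auxiliary landmarks to apply the lemma.) Lift the generators of $\mathbf{SO}(3)^n$ or $\mathbf{SL}(3)$ through this submersion. These lifts and the fields tangent to the fibres are compatible and span every tangent space. ∎

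**Remark 5.3.** A planar chequerboard has $\kappa=8$, however many corners it has. The eight vertices of a cube have $\kappa=16$, so a symmetric model of a known cube must accept every small distortion of its image as an exact view. The obstruction is specific to bearings. Squared ranges to known landmarks are affine in $(x_P,|x_P|^2)$, so they are all equivariant under translations of a four-dimensional relaxed state. The theorem does not prevent an observer from using rigidity through its gains or its pose innovation, as [17, 21] do.

When the map is unknown, rigidity appears in the kinematics, since all landmarks share one velocity. Failure of equivariance for these kinematics was noted in [19] for a planar version of the VSLAM group. In three dimensions and with four or more landmarks, no choice of group avoids it.

**Proposition 5.4.** *Let $n\ge4$, and let $W$ be a compatible field on a connected open subset of $\mathcal T_n^\circ(3)$. Suppose that each bracket $[f_U,W]$ lies pointwise in the span of the kinematic fields. Then $W$ preserves every $y_i^\top y_j$. Consequently, no transitive Lie group action with separately equivariant bearings makes (1) equivariant with velocity space $\mathfrak{se}(3)$.*

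*Proof.* Let $U$ be a pure rotation. The field $Y=[f_U,W]$ is compatible, and $Y(\xi)=f_{U'(\xi)}(\xi)$ for some $U'(\xi)$. Work in a product neighbourhood where the first three flows determine the velocity (Lemma 3.2). There $U'$ depends only on $(y_i,z_i)_{i\le3}$, and

$$
Y_4(y_4)=-\Omega_{U'}\times y_4-z_4\Pi_{y_4}V_{U'} .
$$

Varying $z_4$ and $y_4$ shows that $V_{U'}=0$ and that $\Omega_{U'}$ is constant. Thus $(W_i)$ normalises the algebra of common rotations. Derivations of $\mathfrak r$ are inner, so for some $b$ every $W_i-J_b$ commutes with $\mathfrak r$. Its value at $\eta$ is then fixed by rotation about $\eta$, and hence is zero. So $W$ preserves $y_i^\top y_j$ on a dense set, and everywhere by continuity.

If an action makes (1) equivariant, its generators satisfy the bracket hypothesis. They then preserve a non-constant function, so the action is not transitive. ∎

## 6 Symmetries of least dimension

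We turn to the redundancy of the VSLAM group. We work on $\mathcal N_n(3)$, to which a factor $\mathbf{SE}(3)$ acting on the pose can be appended. Call an action *separable* if it is a product of smooth actions on the $2n$ factors and is transitive on each sphere. The output action in [17] is separable.

**Theorem 6.1.** *Let a connected Lie group $\mathbf G$ act separably on $\mathcal N_n(3)$.*

1. *If the action is transitive, then $\dim\mathbf G\ge4n$. If equality holds, then $\mathbf G$ acts on the bearings as $\mathbf{SO}(3)^n$, up to a diffeomorphism of each sphere.*
2. *If the action has a dense open orbit, then $\dim\mathbf G\ge3n+(n\bmod3)$.*

*Both bounds are attained. The second is attained with an orbit that contains every map whose bearings are distinct.*

*Proof.* Montgomery's theorem [12] states that a connected Lie group acting transitively on a compact simply connected manifold has a compact subgroup that acts transitively. On each sphere, this subgroup preserves a metric, necessarily of constant curvature. After a diffeomorphism, the generators of $\mathbf G$ on that sphere therefore include $\mathfrak r$. A finite-dimensional rotation invariant space of fields consists of analytic fields, so Lemma 4.2 shows that the generators form $\mathfrak r$, $\mathfrak m$ or $\mathfrak p$.

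By Lemma 4.3, the algebra induced on all the bearings is $\bigoplus_B\mathfrak s_B$, where blocks may now be singletons. Every automorphism of these three algebras is inner, or is inner composed with the twist. Further diffeomorphisms of the spheres absorb the inner parts, so each block acts as in (5).

By Levi's theorem, $\bigoplus_B\mathfrak s_B$ lifts to a subalgebra of the Lie algebra of $\mathbf G$. This lift acts trivially on every inverse depth. Indeed, $\mathfrak r$ has no subalgebra of codimension one, so it acts trivially on a line, and simplicity extends this to $\mathfrak s_B$. Each block has an open orbit, so counting the stabiliser gives

$$
\dim\mathbf G\ge3n+\sum_Be_B,\qquad e_B=\dim\mathfrak s_B-2|B|\ge0 .
$$

The possible values of $e_B$ are as follows.

| Block size | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathfrak r$ | 1 | | | |
| $\mathfrak m$ | 4 | 2 | 0 | |
| $\mathfrak p$ | 6 | 4 | 2 | 0 |

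A block with two indices $i,j$ preserves either $\{\epsilon_iy_i=\epsilon_jy_j\}$ or $\{y_i^\top y_j=0\}$. A transitive action therefore has only singleton blocks, and part 1 follows from the table.

A homography block of size four preserves the sign of $\det(y_i,y_j,y_k)$ if its signs agree, and the sign of some $y_i^\top y_j$ otherwise. It has no dense orbit. Every other entry satisfies $e_B\ge|B|\bmod3$, which proves part 2.

The group $(\mathbf{SO}(3)\times\mathbf{MR})^n$ attains the first bound. For the second, write $n=3m+r$ with $0\le r\le2$, and take

$$
\mathbf{PSL}(2,\mathbb C)^m\times\mathbf{SO}(3)^r\times\mathbf{MR}^n ,
$$

with each Möbius factor acting on its own triple of bearings. This group has dimension $3n+r$. It is transitive on the maps whose bearings are distinct within each triple. ∎

Two landmarks with the same bearing cannot both be seen. The new action therefore excludes no configuration in which every landmark is visible.

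## 7 Observer design

Let $n=3m$, and fix a partition of the landmarks into triples $B$. For other $n$, the one or two remaining landmarks can be treated as in [17]. The group $\mathbf{SE}(3)\times\mathbf{PSL}(2,\mathbb C)^m\times\mathbf{MR}^n$ acts on the right by

$$
\Upsilon\big((A,M_B,a_i),(P,y_i,z_i)\big)=(PA,\ M_B^{-1}\cdot y_i,\ a_iz_i),\qquad i\in B .
$$

This action is free and transitive on the configurations whose bearings are distinct within each triple. It commutes with changes of the reference frame.

Fix an origin $\Xi^\circ=(P^\circ,y_i^\circ,z_i^\circ)$ in this domain. A trajectory in the domain is $\Upsilon(X(t),\Xi^\circ)$ for a unique $X=(A,M_B,a_i)$. By (1),

$$
\dot X=X\lambda,\qquad\lambda=(U,\ \Lambda_B,\ z_iy_i^\top V_U),
$$

where $\Lambda_B\in\mathfrak{sl}(2,\mathbb C)$ is the unique element whose vector field equals $-\phi_i$ at $y_i$ for each $i\in B$. In a stereographic coordinate, this field is the complex quadratic interpolating the three values. As in [17], the lift depends only on measured quantities.

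We use the observer architecture of [11, 17]:

$$
\dot{\hat X}=\hat X\lambda-\Delta\hat X,\qquad\hat X(0)=\mathrm{id},\qquad\hat\Xi=\Upsilon(\hat X,\Xi^\circ). \tag{6}
$$

The map components of the error $\hat XX^{-1}$ can be computed from the measurements. The element $\tilde M_B=\hat M_BM_B^{-1}$ is the Möbius map that sends the three points $y_i^\circ$ to $\hat M_B\cdot y_i$, and $\tilde a_i=\hat a_iz_i^\circ/z_i$. Represent $\tilde M_B$ by a matrix of determinant one, and write it as $\tau_BI_2+N_B$ with $N_B$ traceless.

**Theorem 7.1.** *Suppose that $U$ is continuous, that the trajectory stays in the domain above, and that $U,y_i,z_i,\phi_i$ are measured exactly. Let $k>0$, and choose the map innovation in (6) as*

$$
\Delta_B=k\,\bar\tau_BN_B,\qquad\Delta_{a_i}=k(\tilde a_i-1).
$$

*Then, independently of the pose innovation, the map error $(\tilde M_B,\tilde a_i)$ is autonomous and the identity is locally exponentially stable. The error converges exponentially whenever $\operatorname{Re}\tau_B(0)\ne0$ for all $B$, which excludes a set of measure zero. If, in addition, the bearings within each triple remain uniformly separated, then $\hat y_i-y_i\to0$ and $\hat z_i/z_i\to1$ exponentially.*

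*Proof.* The innovation $\Delta_B$ is traceless and does not depend on the sign of the representing matrix. From (6), $\dot{\tilde M}_B=-\Delta_B\tilde M_B$ and $\dot{\tilde a}_i=-\Delta_{a_i}\tilde a_i$. The second equation shows that $\tilde a_i^{-1}-1$ decays at rate $k$.

Drop the index $B$. The Cayley–Hamilton theorem gives $N^2=(\tau^2-1)I_2$, so

$$
\dot N=-k|\tau|^2N,\qquad\dot\tau=k\bar\tau(1-\tau^2).
$$

Hence $w=\tau^2$ satisfies $\dot w=2k|w|(1-w)$, and it moves along the segment from $w(0)$ to $1$. This segment contains zero only if $\operatorname{Re}\tau(0)=0$. Otherwise, let $\delta>0$ be its distance from zero. Then

$$
|N(t)|\le e^{-k\delta t}|N(0)|,\qquad|1-\tau(t)^2|\le e^{-2k\delta t}|1-\tau(0)^2| .
$$

Near the identity one has $\delta\ge1/2$. This proves the stability and convergence claims.

Finally, $\hat z_i/z_i=\tilde a_i$, while $\hat y_i=M^{-1}\tilde M^{-1}\cdot y_i^\circ$ and $y_i=M^{-1}\cdot y_i^\circ$. Uniform separation keeps $M$ in a compact set, so the maps $M^{-1}$ are uniformly Lipschitz on the sphere. The last claim follows. ∎

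**Remark 7.2.** On unitary errors, the bearing error dynamics are those of the complementary attitude filter of Mahony *et al.* [9], and the innovation above is its complex extension. The cost of each update is linear in $n$. The lift can grow without bound as two bearings of a triple approach one another, and we make no claim about relative accuracy under noise. By Proposition 5.4, when $n\ge4$, making the kinematics equivariant still requires an input extension in the sense of [10].

## 8 Conclusion

A state space on which the camera can rotate, and which contains an open set of views of a scene, can combine separately equivariant bearings with constraints on a generic image only through planar homographies. For scenes in general position, the independence of the bearings under the VSLAM group is therefore unavoidable. Its $n$ redundant parameters are also necessary for a separable transitive action on all maps. Once occluded configurations are set aside, Möbius transformations of triples reduce their number to $n\bmod3$, which is the least possible for a connected separable symmetry with a dense open orbit.
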